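\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbb R}}
\def\mM{{\mathcal M}}
\def\Var{{\rm Var}}
\def\eps{\varepsilon}
\def\back{\par\noindent\hangindent5mm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Unbiased and efficient estimation of the invariant law of a
diffusion process without stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual unbiased estimators of the invariant distribution function of
a diffusion require the initial value to have the invariant law. We
remove this requirement for diffusions in $\bR^d$ with locally bounded
drift and continuous nondegenerate diffusion coefficient, both unknown.
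From one trajectory, observed up to a stopping time, we construct a
signed measure whose expectation is exactly the invariant law, for every
positive recurrent model and every initial value. If hitting times have
second moments, its variance on bounded functions is $R/T+O(T^{-2})$,
where $R$ is the information bound. If moreover $d\le3$, the mean
observation time is $T+O(1)$ and the estimator is efficient among regular
unbiased sequential estimators. For $d=1$ the moment condition is
equivalent to finiteness of the usual minimax bound, and neither the
random horizon nor negative values can be avoided. A second estimator,
for which we claim no efficiency, is unbiased for bounded functions of
every positive Harris chain, from almost every initial point.
\end{abstract}

\section{Introduction}

Let $\{X_t,\ t\ge0\}$ be an ergodic diffusion with unknown drift $S$,
invariant law $\mu_S$ and invariant distribution function $F_S$. In the
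scalar case the empirical distribution function is an asymptotically
efficient estimator of $F_S$ at a point (Kutoyants, 1997), in the uniform
norm (Negri, 1998) and for the integrated mean square error (Kutoyants
and Negri, 2001). Kutoyants (2004) built further unbiased estimators from
stochastic integrals, and Negri (2006) proved that they too are
efficient. All these estimators are unbiased because $X_0$ is assumed to
have law $\mu_S$: the observer is handed an exact draw from the law to be
estimated. We ask whether unbiasedness and efficiency can be had together
without it.

In simulation this difficulty is called the initial transient problem. An
unknown irreducible chain on a given finite set can be stopped exactly at
equilibrium (Lov\'asz and Winkler, 1995; see also Propp and Wilson,
1998). Asmussen, Glynn and Thorisson (1992) showed that exact sampling is
impossible for the class of all positive recurrent chains on a countable
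set. Glynn and Rhee (2014) and Jacob, O'Leary and Atchad\'e (2020) obtain
unbiased estimators through the random truncation of McLeish (2011) and
Rhee and Glynn (2015), but they simulate coupled copies of a known chain.
When regenerations are observed, completing the last cycle reduces the
bias (Meketon and Heidelberger, 1982), and randomized series remove it
under additional moment conditions or with tuning that depends on the law
(Blanchet and Glynn, 2015; Moka, Kroese and Juneja, 2019). For $d\ge2$
even this starting point is missing, since a nondegenerate diffusion does
not return to a given point.

Our main result, Theorem \ref{main}, concerns diffusions in $\bR^d$ with
locally bounded drift and continuous nondegenerate diffusion coefficient.
It gives one estimator, depending only on $d$ and a nominal horizon $T$,
that is exactly unbiased for every positive recurrent model. No bound on
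the coefficients, the tails or the mixing rate has to be known. If
hitting times have second moments, its variance equals the information
bound up to $O(T^{-2})$, and for $d\le3$ the extra observation time has
bounded mean. For $d\ge4$ we bound only a fractional moment of the extra
time. In the scalar case we recover the efficiency statement of Negri
(2006) from a fixed initial value, with a rate, and without conditions
${\cal Q}_2$ and ${\cal Q}_3$ of that paper.

Two devices are used. The first replaces an exact return to the initial
point by a randomized chain of comparisons between nearby pieces of the
path. The second normalizes the mass of the estimator without dividing by
a random quantity. In both, the effort grows from step to step, so that
the error eventually contracts whatever the unknown constants are. The
construction is meant to settle what is possible, and its constants for
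$d\ge2$ are far from practical.

Section 2 fixes the model. Section 3 contains the lower bound and two
impossibility results. The estimator is constructed in Section 4. Section
5 shows that unbiasedness alone needs no diffusion structure, and Section
6 gives examples.

\section{Preliminaries}

We observe a nonexplosive solution in $\bR^d$ of
\begin{equation}\label{sde}
\de X_t=S(X_t)\,\de t+\sigma(X_t)\,\de W_t ,
\end{equation}
where $S$ is Borel and locally bounded, $\sigma$ is continuous and each
matrix $\sigma(x)$ is invertible. The weak solution is unique and strong
Markov (Stroock and Varadhan, 1979). Its generator is denoted by $L$.

Let the \emph{base} $B$ be $\{0\}$ if $d=1$ and the closed unit ball if
$d\ge2$. Let $H$ be the entrance time of $B$. For $p=1,2$ consider the
following condition.

\medskip
$\mM_p$. {\em The function $z\mapsto\bE_zH^p$ is locally bounded.}
\medskip

\noindent Condition $\mM_1$ is positive recurrence and is assumed
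throughout Sections 2--4. Unless another initial point is indicated, we
take $X_0\in B$. This is no restriction: the origin can be placed at a
nonrandom initial value, and for an arbitrary initial law one starts the
clock at time $H$.

A \emph{procedure} is an almost surely finite stopping time together with
a statistic of the path up to that time. Independent randomization is
allowed. For a signed measure $m$ we write $m(g)=\int g\,\de m$, and
$\|m\|$ is its total variation. We put $\bar g=g-\mu_S(g)$. The
\emph{occupation measure} of $[s,t]$ is $\int_s^t\delta_{X_v}\de v$, and
$\hat\mu_T=T^{-1}\int_0^T\delta_{X_v}\de v$.

Positive constants $C,c$ may depend on the model. Under $\mM_2$ they
depend only on $d$, $\sigma$ and upper bounds for $|S(z)|$ and $\bE_zH^2$
on $|z|\le15$.

We use three standard facts. Let $|x|\le4$ and let $\zeta$ be the exit
time from the ball $B(x,r)$.
\begin{itemize}
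\item[(E1)] For $r\le10$, $\bP_z(\zeta>s)\le Ce^{-cs/r^2}$.
\item[(E2)] The exit laws from $B(0,2)$ for any two initial points in $B$
dominate each other up to a factor $C$.
\item[(E3)] For $r\le1$ and bounded Borel $g,\varphi$, the function
$v(z)=\bE_z[\int_0^\zeta g(X_t)\de t+\varphi(X_\zeta)]$ satisfies
$$|v(z)-v(x)|\le C|z-x|\,\big(r\sup|g|+r^{-1}\sup|\varphi|\big),
\qquad|z-x|\le r/2.$$
If $\varphi$ is continuous, then $v\in W^{2,q}_{\rm loc}$ for all
$q<\infty$, $Lv=-g$ almost everywhere, and It\^o's formula applies to $v$.
\end{itemize}
Fact (E2) is Harnack's inequality and (E3) is the rescaled interior
$W^{2,q}$ estimate; see Gilbarg and Trudinger (2001, Theorem 9.11 and
Corollaries 9.18, 9.25) and Krylov (1980, Section 2.10). The inequality in
(E3) passes from continuous to Borel $\varphi$ because it bounds a total
variation distance. The same facts hold on any compact set, with other
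constants.

Put $\theta_0=0$. Let $\theta_j$ be the first entrance to $B$ that follows
the first visit to $\{|z|\ge2\}$ from time $\theta_{j-1}$ on, and let
$\xi_j=\theta_j-\theta_{j-1}$. Write $\Delta(\tau)$ for the time from
$\tau$ to the next entrance to $B$.

\begin{lemma}\label{times}
\begin{itemize}
\item[(a)] There is a finite increasing function $\omega(t)=o(t)$ such that
$\bE_z\Delta(\tau)\le\omega(t)$ for all $z\in B$ and all stopping times
with $\bE_z\tau\le t$.
\item[(b)] Under $\mM_2$, $\bE_z\Delta(t)\le C$ and
$\bE_z\Delta(t)^2\le C(t+1)$ for $z\in B$ and nonrandom $t$.
\item[(c)] Let $d\ge2$ and fix $\beta>d-2$. Under $\mM_p$, for
$|x|,|z|\le4$ and $r\le1$, the entrance time of $\bar B(x,r)$ has
$L^p(\bP_z)$ norm at most $Cr^{-\beta}$.
\item[(d)] Let $\psi:\bR^d\to\bR^d$ be bounded and Borel with compact
support. If $S$ satisfies $\mM_p$, so does $S+\eps\sigma\psi$, uniformly
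in $|\eps|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
By (E1) and (E2), for $z\in B$,
$$\bP_z(\theta_1>s)\le\Gamma(s):=Ce^{-cs}+C\bP_0(\theta_1>s/2),$$
and $\int_0^\infty s^{p-1}\Gamma(s)\de s\le C$ under $\mM_p$. Local
boundedness of the coefficients gives $\bE_z(\theta_1\wedge1)\ge c$.

Let $N=\min\{j\ge1:\theta_j\ge\tau\}$. The event $\{N\ge j\}$ is known at
time $\theta_{j-1}$, and $\sum_{j\le N}(\xi_j\wedge1)\le\tau+1$. Hence
\begin{equation}\label{count}
\bE N\le C(\bE\tau+1).
\end{equation}
Since $\Delta(\tau)\le\xi_N$, for every $r>0$ we have
$$\bE\Delta(\tau)\le r+C(t+1)\Big(r\Gamma(r)+\int_r^\infty\Gamma(s)\de s\Big).$$
The bracket tends to zero as $r\to\infty$, which proves (a).

Likewise $\bE\Delta(t)^2\le\bE\sum_{j\le N}\xi_j^2\le C(t+1)$. By
\eqref{count} and the strong Markov property, an interval of length one
contains on average at most $C$ of the $\theta_j$. Decomposing according
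to the start of the cycle covering $t$ gives
$\bP(\Delta(t)>s)\le C\sum_{i\ge0}\Gamma(s+i)$. Integration in $s$
completes (b).

For (c) and (d), suppose that successive trials have durations of
conditional $L^p$ norm at most $C$ and succeed with conditional
probability at least $\pi$. Then the time to the first success has $L^p$
norm at most $C\sum_{j\ge0}(1-\pi)^{j/p}\le2C/\pi$.

In (c) we first go to $B$. A trial then leaves $B(x,10)$ and returns to
$B$. The function $v(z)=|\sigma(x)^{-1}(z-x)|^{-\beta}$ satisfies $Lv\ge0$
for $0<|z-x|\le r_0$, with $r_0$ independent of $x$, because
$\beta(\beta+2-d)>0$ and $\sigma$ is continuous. Choose $r_1=cr_0$ so that
on $\bar B(x,r_1)$ the function $v$ is at least twice its maximum on
$\partial B(x,r_0)$. By optional stopping, from $\bar B(x,r_1)$ the process
reaches $\bar B(x,r)$ before leaving $B(x,r_0)$ with probability at least
$cr^\beta$. For large $q$ we have $L|z-x|^{-q}\ge0$ on $0<|z-x|\le10$, so a
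trial reaches $\bar B(x,r_1)$ with probability at least $c$. Thus
$\pi\ge cr^\beta$.

In (d) take an arbitrarily large closed centred ball $B^*$ containing $B$
and the support of $\psi$. A trial leaves $2B^*$ and returns to $B^*$. The
return is not affected by the perturbation. The outward part meets $B$
with probability bounded below, by the barrier $|z|^{-q}$, or by the scale
function if $d=1$.
\end{proof}

By (E2) the transition kernel $Q$ of the chain $X_{\theta_j}$ satisfies
Doeblin's condition on $B$. If $\tilde\mu$ is its invariant law, the
invariant law of $X$ is
\begin{equation}\label{khas}
\mu_S(\varphi)=\bE_{\tilde\mu}\int_0^{\theta_1}\varphi(X_t)\de t
\Big/\bE_{\tilde\mu}\theta_1
\end{equation}
(Khasminskii, 2012, Chapter 4; Bhattacharya, 1978). We need the following
form of the Poisson equation.

\begin{lemma}\label{poisson}
Let $z\mapsto\bE_z\int_0^{\theta_1}|g(X_t)|\de t$ be locally bounded. There
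is a locally bounded function $u=u_g$ such that
\begin{equation}\label{dynkin}
\bE_z\int_0^\zeta\bar g(X_t)\de t=u(z)-\bE_zu(X_\zeta)
\end{equation}
for every $z$ and every stopping time with $\bE_z\zeta<\infty$ and
$X_\zeta$ bounded. Moreover
$\sup_B|u|\le C\sup_{z\in B}\bE_z\int_0^{\theta_1}|g(X_t)|\de t$. If
$|g|\le1$, then $u\in W^{2,q}_{\rm loc}$ for all $q<\infty$, $Lu=-\bar g$,
and $|u|+|\nabla u|\le C$ on $|z|\le4$.
\end{lemma}

\begin{proof}
Let $b(z)=\bE_z\int_0^{\theta_1}\bar g(X_t)\de t$. By \eqref{khas},
$\tilde\mu(b)=0$. So $u=\sum_{j\ge0}Q^jb$ converges geometrically,
satisfies the stated bound on $B$, and solves $u=b+Qu$. The sequence
$u(X_{\theta_j})+\int_0^{\theta_j}\bar g(X_t)\de t$ is therefore a
martingale whose increments have bounded conditional absolute means.

The first entrance to $B$ after a visit to $\{|z|\ge2\}$ from time $\zeta$
on is one of the $\theta_j$, say $\theta_N$. It has finite mean, so
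$\bE N<\infty$ as in \eqref{count}. Optional stopping at $N$, the strong
Markov property at $\zeta$ and $u=b+Qu$ give \eqref{dynkin}. Applying
\eqref{dynkin} to exit times from balls, we get from (E3) first the
Lipschitz bound and then the remaining assertions.
\end{proof}

For bounded $g$ define
$$R_S(g)=\mu_S\big(|\sigma^\top\nabla u_g|^2\big)\in[0,\infty].$$

When $d=1$, condition $\mM_1$ is condition $\mathcal{RP}$ of Negri (2006).
The invariant density is
$f_S(y)=G(S)^{-1}\sigma(y)^{-2}\exp\{2\int_0^yS/\sigma^2\}$, with
normalizing constant $G(S)$, and
\begin{equation}\label{green}
\bE_z\int_0^H\varphi(X_t)\de t
=\int_0^z\frac{2}{\sigma(v)^2f_S(v)}\int_v^\infty\varphi\,\de\mu_S\;\de v,
\qquad z\ge0,
\end{equation}
with the symmetric formula for $z\le0$. Hence for $g=1_{(-\infty,x]}$ the
quantity $R_S(g)$ is the familiar
\begin{equation}\label{Rxx}
R_S(x,x)=4\int_\bR\frac{F_S(v\wedge x)^2\,(1-F_S(v\vee x))^2}
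{\sigma(v)^2f_S(v)}\,\de v.
\end{equation}
For a finite measure $\nu\ne0$, the integrated risk and its minimax bound
(Kutoyants and Negri, 2001) are
$$\rho_T(\bar F,F_S)=T\,\bE\int(\bar F-F_S)^2\de\nu,\qquad
\rho_*(S)=\int R_S(x,x)\,\nu(\de x).$$

\section{The asymptotic bound}

Since the horizon will be random, we need a bound for sequential
procedures. The following one is of the type of Wolfowitz (1947). Such
bounds require some regularity (Simons, 1980).

\begin{definition}
A procedure for $\mu_S(g)$ is regular unbiased at $S$ if, for every bounded
Borel $\psi$ with compact support, it is unbiased under the drifts
$S_\eps=S+\eps\sigma\psi$ for all small $|\eps|$, and its variance stays
bounded as $\eps\to0$.
\end{definition}

\begin{theorem}\label{lower}
Let $g$ be bounded and let $(\bar\tau_T,Y_T)$ be regular unbiased at $S$,
with $\bE\bar\tau_T\le T+o(T)$. Then
$$\liminf_{T\to\infty}T\,\Var\,Y_T\ge R_S(g).$$
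If $d=1$ and $R_S(g)=\infty$, no procedure that is regular unbiased at $S$
has finite mean duration under $S$.
\end{theorem}

\begin{proof}
Write $u=u_g$, $\mu_\eps=\mu_{S_\eps}$ and
$\varphi_\eps=\bar g-\eps\,\psi\cdot\sigma^\top\nabla u$. Under $S_\eps$ the
process $u(X_t)+\int_0^t\varphi_\eps(X_s)\de s$ is a local martingale.
Consider the trials in the proof of Lemma \ref{times}(d), the $j$th ending
at $\zeta_j$. The increment over an outward part has mean zero because
$\sigma^\top\nabla u$ is locally bounded. The increment over a return has
mean zero by \eqref{dynkin} for $S$. So under $S_\eps$ the mean of
$\int_0^{\zeta_j}\varphi_\eps(X_s)\de s$ is bounded in $j$. By
\eqref{dynkin} for $S_\eps$ it equals
$\mu_\eps(\varphi_\eps)\bE\zeta_j+O(1)$. Therefore
$\mu_\eps(\varphi_\eps)=0$, that is,
$$\mu_\eps(g)-\mu_0(g)=\eps\,\mu_\eps(\psi\cdot\sigma^\top\nabla u).$$
As $g$ is arbitrary, $\mu_\eps\to\mu_0$ on bounded functions. So the
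derivative of $\mu_\eps(g)$ at zero is $\mu_S(\psi\cdot\sigma^\top\nabla u)$.

Let $(\bar\tau,Y)$ be regular unbiased with $t=\bE\bar\tau<\infty$, and put
$I=\int_0^{\bar\tau}\psi(X_s)\cdot\de W_s$. Let $\ell_\eps^2$ be the
Girsanov density of $S_\eps$ with respect to $S$ at time $\bar\tau$. Then
$(\ell_\eps-1)/\eps\to I/2$ almost surely, and
$$\eps^{-2}(\ell_\eps-1)^2\le\eps^{-2}(\ell_\eps^2-1-2\log\ell_\eps).$$
The right side tends to $I^2/2$ and has expectation $\bE I^2/2$ for every
$\eps$. By Scheff\'e's lemma it converges in $L^1$, so
$(\ell_\eps-1)/\eps\to I/2$ in $L^2$. By regularity
$(Y-\mu_S(g))(\ell_\eps+1)$ is bounded in $L^2$, so it tends weakly to
$2(Y-\mu_S(g))$. The product of these two factors has mean
$(\mu_\eps(g)-\mu_0(g))/\eps$. Thus
$\bE[(Y-\mu_S(g))I]=\mu_S(\psi\cdot\sigma^\top\nabla u)$.

Extend the integral in $\bE I^2=\bE\int_0^{\bar\tau}|\psi(X_s)|^2\de s$ to
$\bar\tau+\Delta(\bar\tau)$. The Cauchy--Schwarz inequality, \eqref{dynkin}
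and Lemma \ref{times}(a) give
$$\mu_S(\psi\cdot\sigma^\top\nabla u)^2\le\Var\,Y\,
\big\{\mu_S(|\psi|^2)(t+\omega(t))+C_\psi\big\}.$$
Here $C_\psi=0$ if $d=1$, since then $B$ is a point. Take
$\psi=1_{\{|z|\le r\}}\sigma^\top\nabla u$. For the first claim let
$T\to\infty$ and then $r\to\infty$. For the second let $r\to\infty$.
\end{proof}

We call a family of procedures \emph{efficient} at $S$ if it satisfies the
assumptions of Theorem \ref{lower} and $T\,\Var\,Y_T\to R_S(g)<\infty$. The
next result shows which features an unbiased estimator must have.

\begin{theorem}\label{imposs}
Let $d=1$ and $X_0=0$, and fix $\sigma$ and $x\in\bR$.
\begin{itemize}
\item[(i)] Let $S_*$ satisfy $\mM_1$ and let $T,\delta>0$. No estimator
based on $\{X_t,\ t\le T\}$ is unbiased for $F_S(x)$ for all positive
recurrent $S$ with $\sup|S-S_*|<\delta$.
\item[(ii)] A procedure that is unbiased for $F_S(x)$ for all positive
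recurrent $S$ is bounded neither below nor above.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $F=F_{S_*}$. Take a piecewise linear function $\eta$ on $[0,1]$,
constant near $0$ and near $1$, with $\eta(s+1/2)=\eta(s)+\pi$, and
uniformly close to $2\pi s$. Since $0<F(x)<1$, the function
$w=\eta\circ F$ satisfies
\begin{equation}\label{zero}
\int_\bR e^{iw}\de F=0,\qquad\int_{-\infty}^xe^{iw}\de F\ne0.
\end{equation}
The derivative $w'$ is bounded with compact support. For real $z$ with
$|z|\le\eps$ and $\eps$ small, the drift $S_*+z\sigma^2w'/2$ is admissible,
and its invariant law is proportional to $e^{zw}\de F$. Its likelihood
ratio is $\Lambda_z=\exp(zM_T-z^2\langle M\rangle_T/2)$, where
$M_t=\frac12\int_0^t(\sigma w')(X_s)\de W_s$.

Suppose that $Y$ is unbiased. Since $\langle M\rangle_T$ is bounded,
$|\Lambda_z|\le C(\Lambda_\eps+\Lambda_{-\eps})$ on compact subsets of the
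strip $|{\rm Re}\,z|<\eps$. So $\bE[Y\Lambda_z]$ is holomorphic there. The
identity
$$\bE[Y\Lambda_z]\int_\bR e^{zw}\de F=\int_{-\infty}^xe^{zw}\de F$$
extends from real $z$ to the strip. At $z=i$ it contradicts \eqref{zero}.

(ii) We adapt the argument of Asmussen, Glynn and Thorisson (1992) and
Jacob and Thiery (2015). Suppose $Y\ge-K$. Fix $S$, and for $k>|x|$ choose
$a_k$ so large that $S_k=S+a_k1_{[k,k+1]}$ has $F_{S_k}(x)\le1/k$. The laws
under $S$ and $S_k$ agree on the event $A_k$ that the procedure stops
before $X$ reaches $k$. Hence, with the expectation taken under $S$,
$$K+1/k\ge\bE[(Y+K);A_k]\to K+F_S(x),$$
which is false. Upper bounds are excluded by symmetry.
\end{proof}

\section{An unbiased and efficient estimator}

Put $\gamma=1$ if $d\le3$ and $\gamma=1/d$ if $d\ge4$. Put
$\beta=5/(4\gamma)$, so that $\beta>d-2$.

\begin{theorem}\label{main}
For every $d\ge1$ and $T\ge1$ there is a procedure $(\tau_T,\mu_T^*)$, with
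$\tau_T\ge T$ and $\mu_T^*$ a finite signed measure, which uses no
knowledge of $S$ or $\sigma$ and has the following properties in the model
\eqref{sde}.
\begin{itemize}
\item[(i)] Under $\mM_1$, $\bE\|\mu_T^*\|<\infty$ and
$$\bE\mu_T^*(g)=\mu_S(g)\quad\text{for every $T$ and every bounded Borel }g.$$
Moreover $\bE\|\mu_T^*-\hat\mu_T\|\to0$ and $\bE(\tau_T-T)^\gamma=o(T)$.
\item[(ii)] Under $\mM_2$, for $|g|\le1$ we have $R_S(g)\le C$ and
$$\big|T\,\Var\,\mu_T^*(g)-R_S(g)\big|\le\frac CT,\qquad
\bE\|\mu_T^*-\hat\mu_T\|\le\frac CT,\qquad\bE(\tau_T-T)^\gamma\le C.$$
If $d\le3$, the procedure is efficient at $S$ for every bounded $g$.
\end{itemize}
\end{theorem}

The estimator is assembled from consecutive pieces of the path. By the
strong Markov property, the estimates for each piece hold conditionally on
the preceding ones.

\subsection*{Linking two points}

By \eqref{dynkin}, a path that does not end where it began leaves an error
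of the form $u(x)-u(y)$. The next lemma estimates such differences without
bias. It is not needed for $d=1$. The reweighted random choice in its proof
is the von Neumann--Ulam device (Forsythe and Leibler, 1950), and the exits
from balls recall the walk on spheres of Muller (1956). Here, however,
nothing can be simulated, and we must wait for the observed path to supply
each step.

\begin{lemma}\label{link}
Let $d\ge2$ and $x,y\in B$. There is a procedure, independent of $S$ and
$\sigma$, that starts and ends in $B$ and returns a signed measure
$\Lambda(x,y)$ such that, under $\mM_p$ and for all bounded $g$,
$$\bE\Lambda(x,y)(\bar g)=u_g(x)-u_g(y),\qquad\bE\|\Lambda(x,y)\|^p\le C.$$
Its duration has moment of order $\gamma$ at most $C$.
\end{lemma}

\begin{proof}
\emph{Construction.} At step $k=4,5,\dots$ we hold a pair $(x_k,y_k)$ at
distance $r_k>0$ and a weight $w_k$. Once the procedure has stopped, all
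further weights are zero. With probability $\pi_0=(|x-y|/2)^{5/4}$ we begin
with $(x_4,y_4)=(x,y)$ and $w_4=1/\pi_0$. Otherwise we stop at once.

To describe step $k$, write $x,y,r$ for $x_k,y_k,r_k$. The step produces a
signed measure $\Lambda_k$, an integer $n$ and a list of new pairs.

\emph{Case $r>k^{-3}$.} Put $n=1$. Wait until $X$ enters $\bar B(x,r/k)$,
at a point $x'$. From then on record the path until it enters
$\bar B(y,r/k)$, at $y'$. Let $\Lambda_k$ be the occupation measure of the
record. The new pairs are $(x,x')$ and $(y',y)$.

\emph{Case $r\le k^{-3}$.} Put $n=k^{2d+2}$ and repeat the following for
$i=1,\dots,n$. Wait until $X$ enters $\bar B(x,r/k)$, at $x_i'$, and record
the path until it leaves $B(x,kr)$, at $a_i$. Then wait until $X$ enters
$\bar B(y,r/k)$, at $y_i'$, and record the path until it leaves the same
ball $B(x,kr)$, at $a_i'$. If $O_i,O_i'$ are the two occupation measures,
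put $\Lambda_k=n^{-1}\sum_i(O_i-O_i')$. Partition $\bR^d$ into cubes of
diameter $r/k$. Choose a permutation $\kappa$ for which as many pairs
$a_i,a'_{\kappa(i)}$ as possible lie in a common cube. The $3n$ new pairs
are $(x,x_i')$, $(y_i',y)$ and $(a_i,a'_{\kappa(i)})$.

In both cases discard pairs of length zero. Denote the others by
$(\alpha_j,\alpha_j')$ and their lengths by $s_jr$. Put
$$\phi(s)=\max(s^{3/4},s^{1/8}),\qquad\Phi_k=\frac1n\sum_j\phi(s_j),\qquad
\pi_j=\frac{\phi(s_j)\min(1,s_j^{5/4})}{2n\Phi_k}.$$
With probability $\pi_j$ continue with the pair $j$ and the weight
$w_{k+1}=w_k/(n\pi_j)$. Otherwise stop and wait for the next entrance to
$B$. Since $\sum_j\pi_j\le1/2$, there are finitely many steps. The output
is $\Lambda=\sum_kw_k\Lambda_k$.

The probabilities were chosen so that
\begin{equation}\label{two}
\sum_j\pi_js_j^{-5/4}\le\frac12,\qquad
\sum_j\pi_j\frac{s_j^{3/2}}{(n\pi_j)^2}=2\Phi_k^2.
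\end{equation}
The second relation follows from $s^{3/2}=\phi(s)^2\min(1,s^{5/4})$.

We have $r_4\le2$ and $r_{k+1}\le\max(r_k/k,2k^{-2})$, so $r_k\le8/k$ by
induction. Every point produced at step $k$ is therefore within $8k^{-2}$
of $x_k$ or $y_k$. All points stay in $|z|\le4$, where the estimates of
Section 2 are uniform. Let $\bE^k$ be the conditional expectation at the
start of step $k$, and let $A$ denote exponents depending only on $d$.

\emph{Duration.} By Lemma \ref{times}(c) and (E1), step $k$ has conditional
mean duration at most $Ck^Ar_k^{-\beta}$. By Jensen's inequality its
conditional moment of order $\gamma$ is at most $Ck^Ar_k^{-5/4}$. The
choice of $\pi_0$ and \eqref{two} give
$$\bE[r_k^{-5/4};\,w_k\ne0]\le2^{4-k}.$$
Since $t\mapsto t^\gamma$ is subadditive and the final return to $B$ has
bounded mean, summation over $k$ proves the claim about the duration.

\emph{Contraction.} We show that
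\begin{equation}\label{contract}
\bE^k\Phi_k^2\le Ck^{-1/4}.
\end{equation}
In the first case $\Phi_k\le2k^{-1/8}$. In the second case
$$\Phi_k\le3k^{-1/8}+(2k)^{3/4}U,\qquad
U=\frac1{2n}\sum_D\Big|\sum_{i=1}^n\big(1_D(a_i)-1_D(a_i')\big)\Big|.$$
Here $D$ runs over the $m\le Ck^{2d}$ cubes that meet $\partial B(x,kr)$,
and $U$ is the fraction of the pairs $(a_i,a'_{\kappa(i)})$ not contained
in one cube. Each record starts within $2r\le kr/2$ of $x$. By (E3), the
conditional law of its end point, given the past at its start, is within
$C/k$ in total variation of the exit law from $x$. So the conditional means
of the indicators contribute at most $C/k$ to $U$. The centred indicators
form, for each $D$, a martingale sum $M_D$, and $\sum_D\bE^kM_D^2\le2n$.
Hence $\bE^k(\sum_D|M_D|)^2\le2nm$, and
$$\bE^kU^2\le C(k^{-2}+m/n)\le Ck^{-2}.$$
This proves \eqref{contract}.

Let $v_k=\bE[w_k^2r_k^{3/2}]$. Then $v_4\le2^{5/4}|x-y|^{1/4}\le C$ for the
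initial pair, and \eqref{two} and \eqref{contract} give
$v_{k+1}\le Ck^{-1/4}v_k$. Whatever the value of $C$, the sequence $v_k$
tends to zero faster than any geometric sequence.

\emph{Moments.} In the first case Lemma \ref{times}(c) bounds the
conditional $L^p$ norm of $\|\Lambda_k\|$ by $Ck^{4\beta}$, and
$r_k>k^{-3}$. In the second case (E1) bounds it by $C(kr_k)^2$. In both
cases it is at most $Ck^Ar_k^{3/4}$. So the $L^p$ norm of
$\sum_kw_k\|\Lambda_k\|$ is at most $C\sum_kk^Av_k^{1/2}\le C$.

\emph{Expectation.} Write $u=u_g$. Applying \eqref{dynkin} to each record
gives, in both cases,
$$u(x_k)-u(y_k)=\bE^k\Big[\Lambda_k(\bar g)
+\frac1n\sum_j\big(u(\alpha_j)-u(\alpha_j')\big)\Big].$$
The sum does not depend on $\kappa$, so it is harmless that $\kappa$
depends on the data. By the definition of the weights and induction, the
initial pair satisfies
$$u(x)-u(y)=\bE\sum_{k<l}w_k\Lambda_k(\bar g)
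+\bE\big[w_l\big(u(x_l)-u(y_l)\big)\big].$$
Since $u$ is Lipschitz on $|z|\le4$, the last term is $O(v_l^{1/2})$. Let
$l\to\infty$.
\end{proof}

A \emph{block} of nominal length $t\ge1$ starts at a point $z\in B$, runs
until $\zeta=t+\Delta(t)$, and then applies Lemma \ref{link} to the pair
$(X_\zeta,z)$. It ends in $B$ and returns
$$\Xi_t=\int_0^t\delta_{X_s}\de s+\Pi_t,\qquad
\Pi_t=\int_t^\zeta\delta_{X_s}\de s+\Lambda(X_\zeta,z).$$
For $d=1$ we have $X_\zeta=z$ and put $\Lambda=0$. By \eqref{dynkin} and
Lemmas \ref{times} and \ref{link}, uniformly in $z$,
\begin{equation}\label{block1}
\bE\,\Xi_t(\bar g)=0,\qquad\bE\|\Pi_t\|\le\omega(t)+C,
\end{equation}
and under $\mM_2$
\begin{equation}\label{block2}
\bE\|\Pi_t\|\le C,\qquad\bE\|\Pi_t\|^2\le Ct.
\end{equation}

\subsection*{Normalizing the mass}

By \eqref{block1}, the mean of a block is an unknown multiple of $\mu_S$.
Dividing by the observed mass would create a bias. We divide by the nominal
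length instead and pass the error in the mass to the next block. This is a
variant of the randomized series for a reciprocal mean (Moka, Kroese and
Juneja, 2019). The growing block lengths remove the need for tuning and for
second moments.

Let $N$ be independent of everything else, with $\bP(N\ge k)=2^{1-k}$. Run
consecutive blocks $\Xi_1,\dots,\Xi_N$ of nominal lengths $1,\dots,N$, and
put
\begin{equation}\label{Z}
b_1=1,\qquad b_{k+1}=-\frac{\Pi_k(1)}k\,b_k,\qquad
Z=\sum_{k=1}^N2^{k-1}\frac{b_k}k\,\Xi_k .
\end{equation}

\begin{lemma}\label{norm}
Under $\mM_p$, uniformly over initial points in $B$, $\bE\|Z\|^p\le C$ and
the duration has moment of order $\gamma$ at most $C$. For bounded $g$,
$\bE Z(g)=\mu_S(g)$.
\end{lemma}

\begin{proof}
We may imagine that all blocks are run, independently of $N$. By
\eqref{block1} or \eqref{block2}, the conditional $L^p$ norm of
$\|\Pi_k\|/k$ is at most a number $\eps_k\to0$, with $\eps_k=Ck^{-1/2}$ if
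$p=2$. So the $L^p$ norm of $b_k$ is at most $\eps_1\cdots\eps_{k-1}$, and
that of $\|Z\|$ is at most
$$\sum_k2^{k-1}\eps_1\cdots\eps_{k-1}(1+\eps_k)<\infty.$$
Block $k$ is used with probability $2^{1-k}$, and its duration has moment
of order $\gamma$ at most $Ck$. Finally $b_k\Xi_k(1)/k=b_k-b_{k+1}$, and
$b_k$ is known when block $k$ starts. By \eqref{block1},
\[
\bE Z(g)=\sum_k\bE\frac{b_k\Xi_k(g)}k
=\mu_S(g)\sum_k\bE(b_k-b_{k+1})=\mu_S(g).\qedhere
\]
\end{proof}

\subsection*{The estimator}

Run one block of nominal length $T$, and put $D=\Pi_T(1)$ and
$n=\lfloor|D|\rfloor+1$. Then run the procedure \eqref{Z} $n$ times in
succession, with results $Z_1,\dots,Z_n$. Let $\tau_T$ be the total
duration and
\begin{equation}\label{est}
\mu_T^*=\hat\mu_T+\frac1T\Big(\Pi_T-\frac Dn\sum_{i=1}^nZ_i\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{link} and \ref{norm} give
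$$T\,\bE\|\mu_T^*-\hat\mu_T\|\le C\,\bE\|\Pi_T\|,\qquad
\bE(\tau_T-T)^\gamma\le C\big(1+\bE\Delta(T)+\bE\|\Pi_T\|\big).$$
All the claims about these two quantities follow from Lemma \ref{times},
\eqref{block1} and \eqref{block2}. Since $\Xi_T(1)=T+D$,
\begin{equation}\label{err}
T\big(\mu_T^*(g)-\mu_S(g)\big)
=\Xi_T(\bar g)-\frac Dn\sum_{i=1}^n\big(Z_i(g)-\mu_S(g)\big).
\end{equation}
Both terms are integrable with mean zero. This proves (i).

Now assume $\mM_2$ and $|g|\le1$. Let $u=u_g$,
$\varphi=|\sigma^\top\nabla u|^2$ and
$$M_t=u(X_t)-u(X_0)+\int_0^t\bar g(X_s)\de s.$$
By It\^o's formula $M$ is a local martingale with bracket
$\int_0^t\varphi(X_s)\de s$. Start from any $z$ and let $e_l$ be the exit
time from $B(0,l)$, with $l>2\vee|z|$. By \eqref{dynkin} and the strong
Markov property, $M_{\theta_1\wedge e_l}$ is a conditional expectation of
$M_{\theta_1}$. Letting $l\to\infty$ gives
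$$\bE_z\int_0^{\theta_1}\varphi(X_s)\de s\le\bE_zM_{\theta_1}^2
\le\bE_z\big(2\theta_1+|u(z)|+C\big)^2.$$
This is locally bounded in $z$, and at most $C$ on $B$. So $R_S(g)\le C$ by
\eqref{khas}, and Lemma \ref{poisson} applies to $\varphi$. With
$\zeta=T+\Delta(T)$ it gives $|\bE M_\zeta^2-R_S(g)\bE\zeta|\le C$. By Lemma
\ref{times}(b),
$$|\bE M_\zeta^2-R_S(g)T|\le C.$$

The right side of \eqref{err} equals
$$M_\zeta+\big[\Lambda(X_\zeta,X_0)(\bar g)-u(X_\zeta)+u(X_0)\big]
-\frac Dn\sum_{i=1}^n\big(Z_i(g)-\mu_S(g)\big).$$
The second term has conditional mean zero at time $\zeta$, and the third
has conditional mean zero at the end of the first block. So the three terms
are orthogonal. The second has second moment at most $C$ by Lemma
\ref{link}. The third is a sum of martingale differences, with second
moment at most $C\,\bE(D^2/n)\le C\,\bE|D|\le C$. This proves the variance
estimate.

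By Lemma \ref{times}(d) the constants are uniform along $S+\eps\sigma\psi$,
so the procedure is regular unbiased at $S$. For $d\le3$ we also have
$\bE\tau_T\le T+C$, so it is efficient.
\end{proof}

We do not know whether the extra time can be given a finite mean when
$d\ge4$ while the variance stays finite.

For $d=1$ put $F_T^*(x)=\mu_T^*((-\infty,x])$.

\begin{corollary}\label{scalar}
Let $d=1$. For every positive recurrent model, $F_T^*$ is unbiased and
$\bE\tau_T=T+o(T)$. Condition $\mM_2$ holds if and only if
$\rho_*(S)<\infty$. Let $V_\delta$ be any set of positive recurrent drifts
with $\sup|S-S_*|<\delta$ on which $G(S)$ and $\rho_*(S)$ are bounded. Then
$$\sup_{S\in V_\delta}\big|\rho_T(F_T^*,F_S)-\rho_*(S)\big|\le\frac CT,
\qquad\sup_{S\in V_\delta}\bE\tau_T\le T+C.$$
\end{corollary}

\begin{proof}
Let $h(z)=\bE_zH$ and $J=\mu_S(h)$. By \eqref{green},
$$J=2\int_0^\infty\frac{(1-F_S)^2}{\sigma^2f_S}\de v
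+2\int_{-\infty}^0\frac{F_S^2}{\sigma^2f_S}\de v.$$
Since $\bE_zH^2=2\bE_z\int_0^Hh(X_t)\de t$, formula \eqref{green} also shows
that $\mM_2$ is equivalent to $J<\infty$, and that
\begin{equation}\label{kac}
\bE_zH^2\le4J\Big|\int_0^z\frac{\de v}{\sigma^2f_S}\Big|.
\end{equation}
Choose $a$ with $\nu([-a,a])>0$ and put $e=\min\{F_S(-a),1-F_S(a)\}$. For
$v>0$, the product $F_S(v\wedge x)(1-F_S(v\vee x))$ is at most $1-F_S(v)$,
and it is at least $e^2(1-F_S(v))$ if $|x|\le a$. The symmetric bounds hold
for $v<0$. By \eqref{Rxx},
$$2e^4\nu([-a,a])\,J\le\rho_*(S)\le2\nu(\bR)\,J.$$
This proves the equivalence. On $V_\delta$ the densities $f_S$ are
uniformly bounded below on compact sets, because $G(S)$ is bounded. So
$1/e$, $J$ and, for $|z|\le15$, the right side of \eqref{kac} are bounded
on $V_\delta$. The constants of Theorem \ref{main}(ii) are therefore
uniform, and it remains to integrate with respect to $\nu$.
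\end{proof}

The assumption on $V_\delta$ is condition ${\cal Q}_1$ of Negri (2006). If,
as there, $\rho_*$ is continuous at $S_*$, we obtain
$$\lim_{\delta\to0}\lim_{T\to\infty}\sup_{S\in V_\delta}
\rho_T(F_T^*,F_S)=\rho_*(S_*).$$
If $\rho_*(S)=\infty$, the proof shows that $R_S(x,x)=\infty$ for every
$x$. By Theorem \ref{lower} no regular unbiased procedure then has finite
mean duration. So in the scalar case $F_T^*$ is efficient for every model
at which an efficient unbiased procedure exists.

\section{Unobserved regenerations}

Let now $X$ be any measurable process, on any state space, and let
$0\le g\le1$. We impose the following condition.

\medskip
$\mathcal{HR}$. {\em On some extension of the probability space there are
times $0\le T_0<T_1<\cdots$ such that the pairs $\xi_i=T_i-T_{i-1}$,
$Y_i=\int_{T_{i-1}}^{T_i}g(X_t)\de t$ are identically distributed and
one-dependent, with $\bE T_0<\infty$ and $\bE\xi_1<\infty$.}
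\medskip

\noindent The times $T_i$ are not observed. The target is
$\mu(g)=\bE Y_1/\bE\xi_1$. By the splitting construction, $\mathcal{HR}$
holds for every positive Harris chain, viewed as a piecewise constant
process, from $\mu$-almost every initial point, where $\mu$ is the
invariant law (Meyn and Tweedie, 2009, Chapter 11 and Section 17.3).

Put $t_k=2^{k^2}T$. Let $K$ be independent of $X$, with arbitrary
probabilities $q_k=\bP(K=k)>0$, $k\ge0$, and define
$$Y^*=\hat\mu_T(g)+1_{\{K\ge1\}}\,
\frac{\hat\mu_{t_K}(g)-\hat\mu_{t_{K-1}}(g)}{q_K}.$$
This has the single term form of Rhee and Glynn (2015). The issue is its
integrability, since under $\mathcal{HR}$ the averages can converge
arbitrarily slowly.

\begin{theorem}\label{harris}
Under $\mathcal{HR}$,
$\sum_k\bE|\hat\mu_{t_k}(g)-\hat\mu_{t_{k-1}}(g)|<\infty$. Consequently
$Y^*$ is integrable and $\bE Y^*=\mu(g)$.
\end{theorem}

\begin{proof}
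For large $k$ let
$$c_k=\bE[Y_1;\,\xi_1\le t_{k-1}]\big/\bE[\xi_1;\,\xi_1\le t_{k-1}]\in[0,1].$$
The numerator and denominator are bounded and increasing. So
$\sum_k|c_k-c_{k-1}|<\infty$ and $c_k\to\mu(g)$. It suffices to prove that
$\sum_k\bE|\hat\mu_{t_k}(g)-c_k|<\infty$.

Let $n_k=\lceil2t_k/\bE(\xi_1\wedge1)\rceil$. Chebyshev's inequality for
$\sum_{i\le n_k}(\xi_i\wedge1)$ gives $\bP(T_{n_k}<t_k)\le C/t_k$. Outside
this event,
\begin{align*}
t_k|\hat\mu_{t_k}(g)-c_k|\le{}&T_0+t_{k-1}
+\max_{m\le n_k}\Big|\sum_{i\le m}(Y_i-c_k\xi_i)1_{\{\xi_i\le t_{k-1}\}}\Big|\\
&+\sum_{i\le n_k}(\xi_i\wedge t_k)1_{\{\xi_i>t_{k-1}\}}.
\end{align*}
The four terms account for the delay, an unfinished short cycle, the
completed short cycles and the long cycles. The summands in the third term
are centred, with variance at most $t_{k-1}\bE\xi_1$. Doob's inequality,
applied separately to even and odd indices, gives
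$$\bE|\hat\mu_{t_k}(g)-c_k|\le\frac C{t_k}
+C\Big(\frac{t_{k-1}}{t_k}\Big)^{1/2}
+C\,\bE[\xi_1\wedge t_k;\,\xi_1>t_{k-1}].$$
The first two terms are summable. So is the third, because
$\sum_k(s\wedge t_k)1_{\{s>t_{k-1}\}}\le3s$ for all $s>0$. Finally
$\bE Y^*=\lim_k\bE\hat\mu_{t_k}(g)=\lim_kc_k=\mu(g)$.
\end{proof}

The $q_k$ can be chosen so that $\bE t_K\le T+1$ and $Y^*=\hat\mu_T(g)$
with probability as close to one as desired. In contrast to Theorem
\ref{main}, there is no bound on the variance.

\section{Examples}

\begin{example}
Let $d=1$ and $X_0=0$. By It\^o's formula the estimators studied by Negri
(2006) are $\hat F_T(x)+\{G_x(X_T)-G_x(X_0)\}/T$, where $\hat F_T$ is the
empirical distribution function and $G_x$ is the function defined there.
By Theorem \ref{imposs} none of them is unbiased on any vicinity of drifts.
The estimator \eqref{est} takes the simple form
$$F_T^*(x)=\frac1T\int_0^{T+D}1_{\{X_t\le x\}}\de t
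-\frac D{nT}\sum_{i=1}^nZ_i((-\infty,x]),$$
where $T+D$ is the first zero of $X$ after $T$. Block $k$ in \eqref{Z} is
the occupation measure of the path from a zero to the first zero at least
$k$ time units later.
\end{example}

\begin{example}
Let $\sigma$ be the identity and suppose that $z\cdot S(z)\le-r$ for large
$|z|$. There,
$$L|z|^2\le d-2r,\qquad L|z|^4\le(2d+4-4r)|z|^2.$$
These Lyapunov bounds control the moments of the return time to a large
ball. With the trials of Lemma \ref{times}(d) they give $\mM_1$ for $r>d/2$
and $\mM_2$ for $r>d/2+1$. The estimator does not use $r$. If $d=1$ and
$S(z)=-r/z$ for large $|z|$, it is unbiased on the whole positive recurrent
range $r>1/2$ and efficient for $r>3/2$. For $1/2<r\le3/2$ we have
$J=\infty$, and no efficient unbiased procedure exists.
\end{example}

\begin{example}
Consider a regenerative process whose independent cycles are observed, such
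as an irreducible positive recurrent chain on a countable set. Let a block
run to the end of the cycle in progress, and put $\Lambda=0$. Wald's
identity replaces \eqref{dynkin}, and the proofs of Lemma
\ref{times}(a),(b) and Lemma \ref{norm} are unchanged. So \eqref{est} is
unbiased, with $\bE\tau_T=T+o(T)$, whenever the cycle length $\xi$ has
finite mean. If $\bE\xi^2<\infty$, then $\bE\tau_T=T+O(1)$, and Wald's
second identity applied to \eqref{err} gives, for bounded $g$,
$$\Var\,\mu_T^*(g)=\frac1{T\,\bE\xi}\,
\bE\Big(\int_0^\xi\bar g(X_t)\de t\Big)^2+O(T^{-2}).$$
This includes the class of chains for which Asmussen, Glynn and Thorisson
(1992) ruled out exact sampling. The two results are compatible because
$\mu_T^*$ is signed.
\end{example}

\section*{References}

\back Asmussen, S., Glynn, P.W., Thorisson, H. (1992), Stationarity
detection in the initial transient problem, {\sl ACM Trans. Model. Comput.
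Simul.}, {\bf 2}, 130--157.

\back Bhattacharya, R.N. (1978), Criteria for recurrence and existence of
invariant measures for multidimensional diffusions, {\sl Ann. Probab.},
{\bf 6}, 541--553.

\back Blanchet, J.H., Glynn, P.W. (2015), Unbiased Monte Carlo for
optimization and functions of expectations via multi-level randomization,
{\sl Proc. Winter Simulation Conference}, 3656--3667.

\back Forsythe, G.E., Leibler, R.A. (1950), Matrix inversion by a Monte
Carlo method, {\sl Math. Tables Aids Comput.}, {\bf 4}, 127--129.

\back Gilbarg, D., Trudinger, N.S. (2001), {\sl Elliptic Partial
Differential Equations of Second Order}, (Springer, Berlin).

\back Glynn, P.W., Rhee, C.-H. (2014), Exact estimation for Markov chain
equilibrium expectations, {\sl J. Appl. Probab.}, {\bf 51A}, 377--389.

\back Jacob, P.E., O'Leary, J., Atchad\'e, Y.F. (2020), Unbiased Markov
chain Monte Carlo methods with couplings, {\sl J. R. Stat. Soc. B},
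{\bf 82}, 543--600.

\back Jacob, P.E., Thiery, A.H. (2015), On nonnegative unbiased estimators,
{\sl Ann. Statist.}, {\bf 43}, 769--784.

\back Khasminskii, R. (2012), {\sl Stochastic Stability of Differential
Equations}, 2nd ed., (Springer, Berlin).

\back Krylov, N.V. (1980), {\sl Controlled Diffusion Processes}, (Springer,
New York).

\back Kutoyants, Y.A. (1997), Efficiency of the empirical distribution for
ergodic diffusion, {\sl Bernoulli}, {\bf 3}, 445--456.

\back Kutoyants, Y.A. (2004), {\sl Statistical Inference for Ergodic
Diffusion Processes}, (Springer, London).

\back Kutoyants, Y.A., Negri, I. (2001), On $L_2$ efficiency of an empiric
distribution for ergodic diffusion processes, {\sl Theory Probab. Appl.},
{\bf 46}, no. 1.

\back Lov\'asz, L., Winkler, P. (1995), Exact mixing in an unknown Markov
chain, {\sl Electron. J. Combin.}, {\bf 2}, R15.

\back McLeish, D. (2011), A general method for debiasing a Monte Carlo
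estimator, {\sl Monte Carlo Methods Appl.}, {\bf 17}, 301--315.

\back Meketon, M.S., Heidelberger, P. (1982), A renewal theoretic approach
to bias reduction in regenerative simulations, {\sl Management Sci.},
{\bf 28}, 173--181.

\back Meyn, S., Tweedie, R.L. (2009), {\sl Markov Chains and Stochastic
Stability}, 2nd ed., (Cambridge University Press, Cambridge).

\back Moka, S., Kroese, D.P., Juneja, S. (2019), Unbiased estimation of the
reciprocal mean for non-negative random variables, arXiv:1907.01843.

\back Muller, M.E. (1956), Some continuous Monte Carlo methods for the
Dirichlet problem, {\sl Ann. Math. Statist.}, {\bf 27}, 569--589.

\back Negri, I. (1998), Stationary distribution function estimation for
ergodic diffusion process, {\sl Stat. Inference Stoch. Process.}, {\bf 1},
61--84.

\back Negri, I. (2006), Efficiency of a class of unbiased estimators for
the invariant distribution function of a diffusion process,
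arXiv:math/0609590.

\back Propp, J.G., Wilson, D.B. (1998), How to get a perfectly random
sample from a generic Markov chain and generate a random spanning tree of a
directed graph, {\sl J. Algorithms}, {\bf 27}, 170--217.

\back Rhee, C.-H., Glynn, P.W. (2015), Unbiased estimation with square root
convergence for SDE models, {\sl Oper. Res.}, {\bf 63}, 1026--1043.

\back Simons, G. (1980), Sequential estimators and the Cram\'er--Rao lower
bound, {\sl J. Statist. Plann. Inference}, {\bf 4}, 67--74.

\back Stroock, D.W., Varadhan, S.R.S. (1979), {\sl Multidimensional
Diffusion Processes}, (Springer, Berlin).

\back Wolfowitz, J. (1947), The efficiency of sequential estimates and
Wald's equation for sequential processes, {\sl Ann. Math. Statist.},
{\bf 18}, 215--230.

\end{document}
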